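\documentclass[10pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath,amssymb}

\def\dref#1{(\ref{#1})}
\begin{document}

\begin{center}
{\Large\bf A Short Proof of Bounded-Error Containment for Linear Multi-Agent Systems
with Undirected Follower Graphs and Leaders of Bounded Inputs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.8cm

{\noindent\small {\bf Abstract}: This paper gives a short, self-contained proof of the
main theorem of Li, Duan, Ren, and Feng on containment control. The agents have identical
stabilizable linear dynamics, the leaders' inputs are bounded, the links among the
followers are undirected, and every follower is reachable from a leader. The theorem says
that a static boundary layer controller with sufficiently large gains drives the containment
error exponentially to an explicit residual set. We derive it from one dissipation
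inequality, which holds for every controller, and one completion of a square. Under the
original hypotheses, the bound on the squared error improves by a factor of four, and the
new bound is attained in an example. The same dissipation inequality gives convergence
under the discontinuous controller of those authors and ultimate boundedness under their
adaptive and observer-based controllers. The explicit residual set that they state for the
adaptive controller is shown to be incorrect in general, and valid bounds are given in its place.

\vskip 0.2cm
\noindent{\bf Keywords}: Multi-agent systems, containment control, dissipativity,
boundary layer, adaptive control.
}

\vskip 0.6cm

\section{Introduction}

Cooperative control asks what a network can achieve when each agent sees only its
neighbors. Without leaders, the usual goal is consensus \cite{olfati}. With one leader,
it is tracking. With several leaders, it is containment: the followers should approach the
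convex hull of the leaders' states \cite{ji}.

Containment is studied for integrator agents in \cite{ji,cao} and for rigid bodies in
\cite{meng}. General linear agents are treated in \cite{li-contain}, where the leaders
have no inputs. A single leader with a bounded unknown input is handled in
\cite{li-track} by discontinuous feedback. Li, Duan, Ren, and Feng \cite{source} allow
several leaders with bounded inputs, assuming that the links among the followers are
undirected and that each follower is reachable from a leader. Their main result
\cite[Theorem 2]{source} gives an explicit ultimate bound on the containment error under a
continuous static controller. They also analyze discontinuous, adaptive, and
observer-based controllers.

For each continuous controller, the proof in \cite{source} forms the closed-loop network
equation and distinguishes three cases, according to whether none, all, or some of the
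followers are inside the boundary layer. It then shows that a network matrix is negative
definite. This is the simplest earlier proof that we know, and the companion paper
\cite{li-lewis} on uncertain agents follows the same plan. Later works such as
\cite{lv,nema} cover directed graphs, with different controllers and more elaborate
Lyapunov functions.

In this paper, we keep the controllers and the quadratic function $V$ of \cite{source},
but estimate $\dot V$ before any controller is chosen. The result is a sum with one term per
follower, involving only that follower's input and measurement. Each controller can
then be checked on a single follower by a scalar inequality. The viewpoint is that of
dissipativity \cite{willems}; for its use in networks of agents that become passive under
feedback, see \cite{junussov,sharf}.

Compared with \cite{source}, and under the assumptions made there, this paper offers three
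things. First, the main theorem gets a shorter proof, consisting of Lemmas 1 and 2 and
the few lines after Theorem 2. It needs no division of the network into cases, no
closed-loop matrix, and no imported lemma on Laplacians, and it gives the best possible
numerical constant. Second, the other three controllers are handled by the same lemmas.
In particular, the augmented Lyapunov matrix and the Schur complements used for output
feedback are no longer needed. Third, we correct the explicit residual set in
\cite[Theorem 3]{source}. This is the only assertion of the four theorems that we do not
recover, and we give a counterexample to it.

Section 2 contains the graph lemma. Section 3 states the problem, proves the dissipation
inequality, and applies it to the discontinuous controller. Sections 4 and 5 treat
continuous state and output feedback. Section 6 gives two examples, and Section 7
concludes. Theorems 1--4 are numbered as in \cite{source}.

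\section{Mathematical Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $\otimes$ for the Kronecker product.
Symmetric matrices are ordered by definiteness, and $\lambda_{\min}$, $\lambda_{\max}$
denote their extreme eigenvalues. Recall that $X\otimes Y\geq0$ if $X\geq0$ and $Y\geq0$.

Inputs are measurable, trajectories are locally absolutely continuous, and differential
relations hold almost everywhere. For $a>0$ and $b\geq0$, multiplying by $e^{at}$ and
integrating shows that
\begin{equation}\label{comp}
\dot W\leq-aW+b\quad\Longrightarrow\quad W(t)\leq W(0)e^{-at}+b/a.
\end{equation}
We say that $\xi$ converges exponentially to the set $\{\xi:\|\xi\|^2\leq b\}$ if
$\|\xi(t)\|^2\leq b+ce^{-at}$, where $a>0$ and $c$ is bounded on bounded sets of initial
data. Our estimates of this form do not depend on the initial time or on the choice of
admissible leader inputs, so they imply uniform ultimate boundedness.

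\subsection{Graph Theory}

Take a directed graph on the nodes $1,\dots,N$, without loops. Put $a_{ij}=1$ if there is
an edge from $j$ to $i$, in which case $j$ is a neighbor of $i$, and $a_{ij}=0$ otherwise.
The nodes having a neighbor are the followers $\mathcal F=\{1,\dots,M\}$. The others are the
leaders $\mathcal R=\{M+1,\dots,N\}$. The Laplacian has entries
$\mathcal L_{ii}=\sum_j a_{ij}$ and $\mathcal L_{ij}=-a_{ij}$ for $i\neq j$, so that
$$\mathcal L=\begin{bmatrix}\mathcal L_1&\mathcal L_2\\0&0\end{bmatrix},
\qquad \mathcal L_1\in\mathbf R^{M\times M}.$$
Given $z_1,\dots,z_N\in\mathbf R^m$, we stack the followers' vectors into $z_f$ and the
leaders' vectors into $z_l$.

{\bf Assumption 1}. $a_{ij}=a_{ji}$ for all $i,j\in\mathcal F$, and every follower can be
reached from some leader along a directed path.

The next lemma is known \cite{meng}. We prove it by the classical discrete maximum principle.

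{\bf Lemma 1}. Under Assumption 1, $\mathcal L_1>0$. Moreover, each block $\bar z_i$,
$i\in\mathcal F$, of
\begin{equation}\label{bar}
\bar z_f\triangleq-(\mathcal L_1^{-1}\mathcal L_2\otimes I_m)z_l
\end{equation}
lies in the convex hull of $\{z_k:k\in\mathcal R\}$.

{\bf Proof.} Suppose that $f_1,\dots,f_N\geq0$ vanish on $\mathcal R$ and satisfy
\begin{equation}\label{sub}
\mathcal L_{ii}f_i\leq\sum_{j=1}^N a_{ij}f_j,\quad i\in\mathcal F.
\end{equation}
If a follower attains $\max_j f_j$, then by \dref{sub} so do all its neighbors. Following a
path back to a leader gives $f=0$.

Let $\mathcal L_1y=\mu y$ with $\mu\leq0$. Put $f_i=|y_i|$ on $\mathcal F$ and $f_i=0$ on
$\mathcal R$. Since $(\mathcal L_{ii}-\mu)y_i=\sum_{j\in\mathcal F}a_{ij}y_j$, condition
\dref{sub} holds, and $y=0$. Thus the symmetric matrix $\mathcal L_1$ is positive definite.

Next put $\bar z_k=z_k$ on $\mathcal R$. By \dref{bar}, each $\bar z_i$, $i\in\mathcal F$, is
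the average of the $\bar z_j$ over the neighbors of $i$. The distance to a convex set is a
convex function, so the distances $f_i$ from $\bar z_i$ to the hull satisfy \dref{sub}.
Hence they vanish. \hfill$\blacksquare$

\section{Problem Formulation and Discontinuous Containment Controllers}

The agents obey
\begin{equation}\label{agents}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
with states $x_i\in\mathbf R^n$, inputs $u_i\in\mathbf R^p$, and outputs $y_i\in\mathbf R^q$.

{\bf Assumption 2}. There are constants $\gamma_k>0$ with $\|u_k(t)\|\leq\gamma_k$ for all
$k\in\mathcal R$ and $t\geq0$.

In the notation \dref{bar}, the containment error of \cite{source} is
$\xi\triangleq x_f-\bar x_f$. By Lemma 1, follower $i$ is within distance $\|\xi_i\|$ of the
convex hull of the leaders. By linearity,
\begin{equation}\label{err}
\dot\xi_i=A\xi_i+B(u_i-\bar u_i),\quad i\in\mathcal F.
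\end{equation}

Throughout, as in \cite{source}, $K=-B^TP^{-1}$, where $P>0$ is any solution of
\begin{equation}\label{lmi}
AP+PA^T-2BB^T<0.
\end{equation}
Such a $P$ exists exactly when $(A,B)$ is stabilizable \cite{li-unified}. Put
$$\lambda=\lambda_{\min}(\mathcal L_1),\qquad \gamma=\max_{k\in\mathcal R}\gamma_k,\qquad
\alpha=\frac{-\lambda_{\max}(AP+PA^T-2BB^T)}{\lambda_{\max}(P)}.$$
Follower $i$ measures $w_i\triangleq K\sum_{j=1}^Na_{ij}(x_i-x_j)$, and these vectors stack
to $w=(\mathcal L_1\otimes K)\xi$. We use the function
\begin{equation}\label{V}
V(\xi)=\frac12\xi^T(\mathcal L_1\otimes P^{-1})\xi\ \geq\
\frac{\lambda}{2\lambda_{\max}(P)}\|\xi\|^2.
\end{equation}

{\bf Lemma 2}. Under Assumptions 1 and 2, for arbitrary inputs of the followers, the
derivative of $V$ along \dref{err} satisfies
\begin{equation}\label{key}
\dot V\leq-\alpha V+\sum_{i=1}^M\Big(\frac1\lambda\|w_i\|^2+\gamma\|w_i\|-w_i^Tu_i\Big).
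\end{equation}

{\bf Proof.} The matrix in \dref{lmi} is at most $-\alpha\lambda_{\max}(P)I\leq-\alpha P$.
Multiplying on both sides by $P^{-1}$ gives $P^{-1}A+A^TP^{-1}\leq-\alpha P^{-1}+2K^TK$.
Since $P^{-1}B=-K^T$,
$$\begin{aligned}
\dot V&=\frac12\xi^T[\mathcal L_1\otimes(P^{-1}A+A^TP^{-1})]\xi+w^T(\bar u_f-u_f)\\
&\leq-\alpha V+\xi^T(\mathcal L_1\otimes K^TK)\xi+\sum_{i=1}^Mw_i^T(\bar u_i-u_i).
\end{aligned}$$
The middle term is at most $\|w\|^2/\lambda$, because
$\mathcal L_1\leq\mathcal L_1^2/\lambda$. Finally, $\|\bar u_i\|\leq\gamma$ by Lemma 1.
\hfill$\blacksquare$

The discontinuous controller of \cite{source} is
\begin{equation}\label{disc}
u_i=c_1w_i+c_2\hat g(w_i),\quad i\in\mathcal F,
\end{equation}
where $\hat g(z)=z/\|z\|$ for $z\neq0$ and $\hat g(0)=0$.

{\bf Theorem 1}. Let Assumptions 1 and 2 hold, and let $c_1\geq1/\lambda$ and
$c_2\geq\gamma$. Along every Filippov solution of \dref{agents} and \dref{disc}, $\xi$
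converges exponentially to zero.

{\bf Proof.} The Filippov regularization alters $\hat g(w_i)$ only where $w_i=0$. Hence
$w_i^Tu_i=c_1\|w_i\|^2+c_2\|w_i\|$, and \dref{key} gives $\dot V\leq-\alpha V$.
\hfill$\blacksquare$

{\bf Remark 1}. Inequality \dref{key} explains the two gain conditions. The term
$\|w_i\|^2/\lambda$ comes from the drift $A$ and is offset by $c_1$. The term
$\gamma\|w_i\|$ comes from the leaders' inputs and is offset by $c_2$.

\section{Continuous State Feedback Containment Controllers}

The closed-loop systems in this section and the next are locally Lipschitz in the state.
The estimates below hold on the maximal interval of existence. Since the leaders' states
exist for all time, they rule out finite escape, and so hold for all $t\geq0$.

\subsection{Static Continuous Containment Controllers}

For a boundary layer of width $\kappa>0$, the static controller of \cite{source} is
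\begin{equation}\label{stat}
u_i=c_1w_i+c_2g(w_i),\quad i\in\mathcal F,\qquad g(z)=\frac{z}{\max\{\|z\|,\kappa\}}.
\end{equation}
Because $s^2/\kappa-s+\kappa/4=(s-\kappa/2)^2/\kappa$, we have
\begin{equation}\label{sq}
\min\{s,s^2/\kappa\}\geq s-\kappa/4\quad\text{for all }s\in\mathbf R.
\end{equation}
We can now prove the main theorem.

{\bf Theorem 2}. Let Assumptions 1 and 2 hold, and let $c_1\geq1/\lambda$ and
$c_2\geq\gamma$. Under \dref{stat},
\begin{equation}\label{main}
\|\xi(t)\|^2\leq\frac{2\lambda_{\max}(P)}{\lambda}V(\xi(0))e^{-\alpha t}
+\frac{\lambda_{\max}(P)M\kappa\gamma}{2\alpha\lambda}.
\end{equation}
In particular, $\xi$ is uniformly ultimately bounded and converges exponentially to the
residual set of \cite[Theorem 2]{source},
$$\mathcal D_1=\Big\{\xi:\|\xi\|^2\leq\frac{2\lambda_{\max}(P)M\kappa\gamma}{\alpha\lambda}\Big\}.$$

{\bf Proof.} By the gain conditions and \dref{sq},
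$$w_i^Tu_i\geq\frac1\lambda\|w_i\|^2+\gamma\min\{\|w_i\|,\|w_i\|^2/\kappa\}
\geq\frac1\lambda\|w_i\|^2+\gamma\|w_i\|-\frac{\kappa\gamma}4.$$
Hence \dref{key} gives
\begin{equation}\label{decay}
\dot V\leq-\alpha V+\frac14M\kappa\gamma,
\end{equation}
and \dref{main} follows from \dref{comp} and \dref{V}. \hfill$\blacksquare$

{\bf Remark 2}. The last term of \dref{main} is one quarter of the bound defining
$\mathcal D_1$. Thus $\xi$ stays in $\mathcal D_1$ after a finite time. Example 1 shows that
the factor $1/4$ cannot be lowered. Inequality \dref{sq} is the standard estimate for
boundary layer controllers; see \cite{corless} and \cite[Section 14.2]{khalil}. It also
occurs in \cite{source}, within one case of the adaptive proof. Applied to each summand of
\dref{key}, it replaces the whole case analysis.

\subsection{Adaptive Continuous Containment Controllers}

The adaptive controller of \cite{source} uses neither $\lambda$ nor $\gamma$. With the gain
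$\Gamma=P^{-1}BB^TP^{-1}=K^TK$ prescribed there, it reads
\begin{equation}\label{adap}
\begin{aligned}
u_i&=d_iw_i+d_ir_i(w_i),\\
\dot d_i&=\tau_i\big(-\varphi_id_i+\|w_i\|^2+\|w_i\|\big),\quad i\in\mathcal F.
\end{aligned}
\end{equation}
Here $\tau_i,\varphi_i>0$, while $r_i(z)=z/\|z\|$ if $d_i\|z\|>\kappa$ and
$r_i(z)=d_iz/\kappa$ otherwise. Fix any $\beta\geq\max\{\gamma,1/\lambda\}$ and put
$$\Pi=\beta^2\sum_{i=1}^M\varphi_i+\frac12M\kappa,\qquad
\delta=\min\{\alpha,\varphi_1\tau_1,\dots,\varphi_M\tau_M\},\qquad
\varrho=\max_{i\in\mathcal F}\varphi_i\tau_i.$$

{\bf Theorem 3}. Let Assumptions 1 and 2 hold, and let the followers use \dref{adap}.

i) The error $\xi$ and the gains $d_i$ are uniformly ultimately bounded, and $\xi$ converges
exponentially to $\{\xi:\|\xi\|^2\leq\lambda_{\max}(P)\Pi/(\lambda\delta)\}$.

ii) $\displaystyle\limsup_{T\to\infty}\frac1T\int_0^T\|\xi\|^2dt\leq
\frac{\lambda_{\max}(P)\Pi}{\lambda\alpha}$.

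iii) If $\varrho\leq\alpha$ and all $d_i(0)\geq0$, then $\xi$ converges exponentially, with
exponent $\alpha$, to
\begin{equation}\label{new}
\Big\{\xi:\|\xi\|^2\leq\frac{\lambda_{\max}(P)}{\lambda}
\Big[\sum_{i=1}^M\frac{\beta^2}{\tau_i}+\frac{M\kappa}{2\alpha}\Big]\Big\}.
\end{equation}

{\bf Proof.} Write $q_i=\|w_i\|^2+\|w_i\|$. With $s=d_i\|w_i\|$, the number
$d_iw_i^Tr_i(w_i)$ equals $s$ or $s^2/\kappa$. So $w_i^Tu_i\geq d_iq_i-\kappa/4$ by
\dref{sq}, and \dref{key} gives
$$\dot V\leq-\alpha V+\sum_{i=1}^M(\beta-d_i)q_i+\frac14M\kappa.$$
Let $h_i$ denote either $\beta-d_i$ or $\max\{\beta-d_i,0\}$. For both choices,
$$\beta-d_i\leq h_i,\qquad
\frac{d}{dt}\frac{h_i^2}{2\tau_i}=h_i(\varphi_id_i-q_i),\qquad
h_id_i=h_i(\beta-h_i)\leq\frac{\beta^2-h_i^2}2.$$
Therefore $W=V+\sum_{i=1}^Mh_i^2/(2\tau_i)$ satisfies
\begin{equation}\label{W}
\dot W\leq-\alpha V+\frac12\sum_{i=1}^M\varphi_i(\beta^2-h_i^2)+\frac14M\kappa.
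\end{equation}

Take $h_i=\beta-d_i$. Then $\dot W\leq-\delta W+\Pi/2$, which proves i) by \dref{comp} and
\dref{V}. Also $\alpha V\leq\Pi/2-\dot W$. Integrating this and using $W\geq0$ proves ii).

For iii), take $h_i=\max\{\beta-d_i,0\}$. Since $\dot d_i\geq-\tau_i\varphi_id_i$, the gains
stay nonnegative, so $h_i^2\leq\beta^2$. We may thus replace $\varphi_i$ in \dref{W} by its
upper bound $\alpha/\tau_i$. This gives
$$\dot W\leq-\alpha W+\alpha\sum_{i=1}^M\frac{\beta^2}{2\tau_i}+\frac14M\kappa,$$
and \dref{comp} and \dref{V} complete the proof. \hfill$\blacksquare$

{\bf Remark 3}. Part i) contains the first assertion of \cite[Theorem 3]{source}. The
function $W$ with $h_i=\beta-d_i$ is the one used there, and the estimate with $\delta$ has
a counterpart in \cite[Theorem 3]{li-lewis}. Mean square bounds like ii) are customary for
adaptive laws with leakage \cite{ioannou}.

{\bf Remark 4}. The second assertion of \cite[Theorem 3]{source} is that, for
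$\varrho<\alpha$, the error converges exponentially to
$$\mathcal D_2=\Big\{\xi:\|\xi\|^2\leq\frac{\lambda_{\max}(P)\Pi}{\lambda(\alpha-\varrho)}\Big\}.$$
(The printed statement has $\lambda_2$ for $\lambda$ and a sum up to $N$; we follow its
proof.) By i), this is true if $\delta\geq\alpha-\varrho$. It also becomes true if $\beta$,
which does not enter the controller, is taken large enough. By ii), the bound always holds
in mean square. As stated, for every admissible $\beta$, the assertion is false; see
Example 2. The argument in \cite{source} rests on $W$ decreasing while
$\xi\notin\mathcal D_2$. But $W$ can grow while $\xi\in\mathcal D_2$, as the gains leak away,
and $\xi$ can then leave $\mathcal D_2$ again. To make the ultimate error small, part iii)
prescribes large $\tau_i$, small $\kappa$, and $\varphi_i\leq\alpha/\tau_i$.

\section{Continuous Output Feedback Containment Controllers}

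When only outputs are measured, \cite{source} gives every agent an observer and applies
\dref{stat} to the estimates:
\begin{equation}\label{obs}
\begin{aligned}
\dot v_i&=Av_i+Bu_i+L(Cv_i-y_i),\quad i=1,\dots,N,\\
u_i&=c_1\hat w_i+c_2g(\hat w_i),\quad \hat w_i=K\sum_{j=1}^Na_{ij}(v_i-v_j),\quad i\in\mathcal F.
\end{aligned}
\end{equation}
Let $\eta=v_f-\bar v_f$. The error $\zeta$ considered in \cite{source} has blocks
$\zeta_i=[\xi_i^T,\eta_i^T]^T$.

{\bf Theorem 4}. Let Assumptions 1 and 2 hold, let $c_1\geq1/\lambda$ and $c_2\geq\gamma$,
and let $A+LC$ be Hurwitz. Under \dref{obs}, $\zeta$ is uniformly ultimately bounded.
Moreover, $\xi$ and $\eta$ both converge exponentially to $\mathcal D_1$.

{\bf Proof.} Put $\epsilon=\eta-\xi$ and $\omega=(I_M\otimes LC)\epsilon$. By linearity,
$$\dot\epsilon_i=(A+LC)\epsilon_i,\qquad
\dot\eta_i=A\eta_i+B(u_i-\bar u_i)+\omega_i,\qquad
\hat w=(\mathcal L_1\otimes K)\eta.$$
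Apart from $\omega$, the vector $\eta$ obeys the closed-loop equation of Theorem 2. So
\dref{decay} and Young's inequality give
$$\begin{aligned}
\frac d{dt}V(\eta)&\leq-\alpha V(\eta)+\frac14M\kappa\gamma+\eta^T(\mathcal L_1\otimes P^{-1})\omega\\
&\leq-\frac\alpha2V(\eta)+\frac14M\kappa\gamma+\frac2\alpha V(\omega).
\end{aligned}$$
As $A+LC$ is Hurwitz, $\|\epsilon\|^2$ and $V(\omega)$ are at most
$c\|\zeta(0)\|^2e^{-\mu t}$ for some constants $c$ and $\mu\in(0,\alpha/2)$. Multiplying by
$e^{\alpha t/2}$ and integrating yields, with another constant $c'$,
$$V(\eta(t))\leq\frac{M\kappa\gamma}{2\alpha}+c'\|\zeta(0)\|^2e^{-\mu t}.$$
The claims follow from \dref{V} and $\xi=\eta-\epsilon$. \hfill$\blacksquare$

{\bf Remark 5}. No residual set is given in \cite[Theorem 4]{source}. Treating the
observer error as a decaying perturbation is the usual separation argument, which is
applied to consensus in \cite{lv}, for instance.

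\section{Examples}

Both examples have $n=p=1$ and $B=P=1$, so $K=-1$. Each follower has a leader as its only
neighbor, so $\mathcal L_1=I_M$ and $\lambda=1$.

{\bf Example 1} (the bound in Theorem 2 is attained). Let $A=0$, so that $\alpha=2$. Give
every leader the constant input $\kappa$, and take $c_1=1$ and $c_2=\gamma=\kappa$. Under
\dref{stat},
$$\dot\xi_i=-\xi_i-\kappa g(\xi_i)-\kappa,$$
which has the equilibrium $\xi_i=-\kappa/2$. There $\|\xi\|^2=M\kappa^2/4$, and this equals
the last term of \dref{main}.

{\bf Example 2} ($\xi$ need not converge to $\mathcal D_2$). Let $A=-1$, so that $\alpha=4$.
Take $M=1$, $N=2$, and $\gamma=\beta=1$, and drop the follower's index. Let $\tau\geq1$ and
$d(0)\geq0$. Under \dref{adap},
$$\dot\xi=-(1+d)\xi-d\,r(\xi)-u_2,\qquad \dot d=\tau(-\varphi d+\xi^2+|\xi|),$$
where $d\geq0$, $|r(\xi)|\leq1$, and $\xi r(\xi)\geq0$.

If $u_2$ is held at $0$, then $|\xi|$ decays at least as fast as $e^{-t}$, and hence
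$d\to0$. Hold $u_2=0$ until $d\leq1/100$, and then set $u_2=-1$ on an interval of length
$\theta=\tau^{-1/2}\leq1$. Suppose that $|\xi|\leq\theta/5$ on this whole interval. Then, on
the interval,
$$d\leq\frac1{100}+\tau\theta\Big(\frac{\theta^2}{25}+\frac\theta5\Big)\leq\frac14,
\qquad \dot\xi\geq1-\frac54\cdot\frac15-\frac14=\frac12.$$
So $\xi$ increases by at least $\theta/2>2\theta/5$, a contradiction. Repeating the two
phases forever defines a piecewise constant input with $|u_2|\leq1$ for which
\begin{equation}\label{lower}
\limsup_{t\to\infty}\xi(t)^2\geq\frac1{25\tau}.
\end{equation}
This construction works for all $\varphi,\kappa>0$.

For $\tau=1$, $\varphi=0.005$, and $\kappa=0.1$, we have $\varrho<\alpha$, and
$\mathcal D_2$ is given by $\xi^2\leq0.055/3.995<0.014$. The right side of \dref{lower} is
$0.04$, so $\xi$ does not converge to $\mathcal D_2$. Disjoint copies of this pair give
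counterexamples with any number of leaders. Inequality \dref{lower} also shows that the
order $1/\tau_i$ in \dref{new} cannot be improved in general. The mechanism is a form of
bursting, which is well known in adaptive control \cite{ioannou,tsakalis}.

\section{Conclusion}

For undirected follower graphs in which every follower is reachable from a leader, and for
bounded leader inputs, we have derived the main theorem of \cite{source} from the
dissipation inequality \dref{key} and the scalar inequality \dref{sq}, with a sharp
constant. The same two inequalities cover the discontinuous, adaptive, and observer-based
controllers, and they give a corrected residual set in the adaptive case. Lemma 2 uses the
symmetry of $\mathcal L_1$, so directed links among the followers would require a different
argument.

\end{document}
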